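# On Computable Inputs, Two Variables Are Enough (and So Are Three Kolmogorov Terms, If the Inner Functions Need Not Be Sums)

Claude

*Autonomous unpublished manuscript*

In 1993, Nakamura, Mines, and Kreinovich made Kolmogorov's superposition theorem algorithmic. The size of their network does not depend on the accuracy, but it grows with the number $n$ of inputs. For functions that are continuous at all real points, topological dimension forces this growth.

We show that this obstruction disappears when algorithms need only work on *computable* inputs. For every $n\ge2$, there is a bijection between the computable points of $\mathbb R^n$ and those of the plane that is computable in both directions. Thus one fixed change of variables turns every computable function of $n$ variables into a computable function of two.

We also represent every computable, constructively continuous function on the cube, at all computable points, by three Kolmogorov terms with fixed computable inner functions. Two terms are not enough. Our inner functions are not all uniformly continuous, and they are not required to be sums of one-variable functions. With such sums, at least $n$ terms are needed.

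## 1 Some history, and the question that it leaves open

**1900–1957: Hilbert and Kolmogorov.** Hilbert's 13th problem asked whether functions of many variables can be reduced to functions of two. Kolmogorov [7] proved that every continuous function on $[0,1]^n$ has the form

$$f(x)=\sum_{q=1}^{m}\chi_q(\varphi_q(x)),\tag{1}$$

where $m=2n+1$ and all functions are continuous. The inner functions $\varphi_q$ do not depend on $f$, and each is a sum of functions of one variable.

**1965–1985: the number of terms measures the dimension.** Ostrand [12] extended (1), with general continuous inner functions, to $n$-dimensional compact metric spaces. Sternfeld [16] proved that for $n\ge2$ no fixed continuous inner functions can do with fewer than $2n+1$ terms.

Even if the sum is replaced by an arbitrary function of $\varphi_1,\dots,\varphi_m$, these $m$ values must determine $x$. Brouwer's invariance theorem then gives $m\ge n$.

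**1987–2009: networks and algorithms.** Hecht-Nielsen [5] interpreted (1) as a neural network. Nakamura, Mines, and Kreinovich [10] computed its activation functions with guaranteed accuracy, so that one design serves for all accuracies. Brattka [2] and Braun and Griebel [3] gave further algorithmic versions. These results keep the $2n+1$ terms.

**The lower bounds concern inputs that no program can supply.** By the definition in [10], an algorithm computes a function if it gives the right answer at every *computable* argument. The functions constructed there are also uniformly continuous, so they extend to all real arguments and the classical bounds apply. The definition itself does not require this.

**1962–1976: the computable plane is unusual.** The computable reals can be effectively covered by intervals of small total length [17]. Orevkov [11] computably retracted the computable points of a square onto its boundary. Manukyan [8] joined the two pairs of opposite corners by disjoint computable curves inside the square.

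**2020: an embedding into three dimensions.** The closest earlier result is due to Kihara [6]. Starting from Orevkov's construction, he showed that computable Euclidean spaces have covering dimension one in an effective sense. He deduced that they embed computably into the computable points of $\mathbb R^3$. This is the effective form of the classical embedding of one-dimensional spaces, where three coordinates are optimal.

**The open question.** How many hidden signals are needed for computable inputs? Can their number be independent of $n$ as well as of the accuracy? Does computability distinguish $n$ variables from two at all?

**What is proved here.** It does not: all computable Euclidean spaces of dimension at least two are computably homeomorphic. We know of no earlier such homeomorphism between two different dimensions, nor of an embedding of three-dimensional space into the plane. We also show that, with general computable inner functions, the optimal number of terms in (1) is three.

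**Ideas taken from elsewhere.** The main proof combines a closed version of Manukyan's crossing, Mazur's infinite cancellation argument [9], and an effective form of Sierpiński's matching of countable spaces [15]. Matching finer and finer connected pieces is also familiar from the theory of Menger spaces [4]. The three-term formula combines the Orevkov–Kihara observation with the Kolmogorov–Ostrand iteration.

## 2 Definitions and results

Distances are taken in the maximum norm. The definitions agree with those of [10].

**Definition 1.** A real number is *computable* if some algorithm produces, for each $k$, a rational $2^{-k}$-approximation to it. We write $\mathbb R_c$ for the set of such numbers, and put $X=[0,1]^n\cap\mathbb R_c^n$.

**Definition 2.** A function $f$ on a set of computable points is *computable* if some algorithm, given $k$ and a subroutine that approximates $x$, returns a $2^{-k}$-approximation to $f(x)$. A function is *computable from* $f$ if one fixed algorithm computes it using the algorithms for $f$ as subroutines.

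**Definition 3.** A computable function is *constructively continuous* if it comes with an algorithm that finds, for each rational $\varepsilon>0$, a $\delta>0$ such that $|x-y|\le\delta$ implies $|f(x)-f(y)|\le\varepsilon$.

*Comments.* We will use two standard facts.

1. A computable function is continuous on its domain. Indeed, a finished computation reads finitely many approximations, so it certifies an interval for $f$ on a whole neighborhood. These certificates can be enumerated.

2. A computable function on the computable points of a rational segment takes every computable value between its end values. Either a dyadic point is a solution, or bisection computes one.

**Theorem 1 (main result).** *For every $n\ge2$ there is a bijection $\Phi:\mathbb R_c^n\to\mathbb R_c^2$ such that $\Phi$ and $\Phi^{-1}$ are computable. Consequently, every computable $f:\mathbb R_c^n\to\mathbb R_c$ has the form*

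$$f(x)=\chi\bigl(\Phi_1(x),\Phi_2(x)\bigr)$$

*for a unique $\chi:\mathbb R_c^2\to\mathbb R_c$, and $\chi$ is computable from $f$.*

**Theorem 2.** *For every $n$ there are computable $\varphi_1,\varphi_2,\varphi_3:X\to[-1,1]$ such that every constructively continuous $f$ on $X$ has the form*

$$f(x)=\chi(\varphi_1(x))+\chi(\varphi_2(x))+\chi(\varphi_3(x)),\qquad x\in X,$$

*where $\chi$ is constructively continuous and computable from $f$.*

**Theorem 3.** *Let $n\ge2$.*

*(a) For any computable $\varphi_1,\varphi_2$ on $X$, some constructively continuous $f$ is not of the form $\chi_1\circ\varphi_1+\chi_2\circ\varphi_2$ with computable $\chi_1,\chi_2$.*

*(b) Let $\varphi_q(x)=\sum_p\psi_{pq}(x_p)$ for $1\le q\le m$, with computable $\psi_{pq}$. If each coordinate of $x\in X$ is a computable function of $(\varphi_1(x),\dots,\varphi_m(x))$, then $m\ge n$.*

*Comments.*

1. The network of Theorem 1 consists of $n-2$ copies of one fixed element with three inputs and two outputs, followed by one two-input neuron. Since $\chi=f\circ\Phi^{-1}$, interval bounds for $f$ give interval bounds for $\chi$ of the same width.

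2. Two variables cannot be reduced to one. If a computable function on a disc has different values at two rational points, join them by two otherwise disjoint polygonal paths. An intermediate value occurs on both, so the function is not injective.

3. The computable sets form a model of $\mathsf{RCA}_0$, the base system of reverse mathematics. By Theorem 1, this system cannot prove that $\mathbb R^2$ and $\mathbb R^3$ are not homeomorphic.

4. The restriction to computable points is essential. For $n\ge3$, the maps $\Phi$ and $\Phi^{-1}$ cannot both extend continuously to all real points. For $n\ge2$, Sternfeld's theorem and the bound on $\chi$ in Section 3.5 show that our $\varphi_q$ cannot all be uniformly continuous. The algorithms use exhaustive searches, and we claim no bound on their running time.

## 3 Proofs

### 3.1 Tools

**1. A small set that contains all computable reals** [17]. Run all programs in parallel. If program number $e\ge0$ returns a rational number when asked for a $2^{-e-4}$-approximation, list the open interval of radius $2^{-e-3}$ around that number. The union $U$ of these intervals contains $\mathbb R_c$ and has measure at most $1/2$.

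Write $U=\bigcup_sC_s$ computably, where each $C_s$ is a finite union of disjoint nondegenerate closed rational intervals, and

$$C_s\subset\operatorname{int}C_{s+1},\qquad 0,1\in\operatorname{int}C_0.$$

The points $0$ and $1$ lie in different components of $U$.

**2. Manifolds.** A *manifold* will be an oriented combinatorial manifold of dimension $d=2$ or $3$, given by an algorithm that lists its oriented simplices and finds the finite star of each vertex. It may be noncompact and disconnected. It has no boundary unless one is mentioned. *Component* always means an ordinary connected component.

Maps, arcs, and balls in manifolds will be piecewise linear (PL), with real algebraic coordinates. A PL map, a closed subpolyhedron, or a locally finite family of subpolyhedra is *computable* if its restriction to each simplex can be computed as a finite object.

Many steps ask for a finite PL object with decidable properties. For such a step it is enough to prove existence. Indeed, a finite configuration that exists over the reals also exists over the real algebraic numbers, and exhaustive search finds it.

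**3. Equivalences.** An open set is *full* if it contains all computable points and is the union of the interiors of a computable sequence of compact subpolyhedra. A full set is again a manifold: take a compact exhaustion and triangulate its successive layers.

An *equivalence* $M\approx M'$ is a computable orientation-preserving PL homeomorphism between full subsets of $M$ and $M'$. It gives a bijection of computable points that is computable in both directions. Under a computable PL map with full domain, the preimage of a full set is full. Hence equivalences can be composed.

For manifolds with a common boundary, an equivalence is *relative* if it is defined on the whole boundary and is the identity there. Relative equivalences on a computable locally finite family of disjoint closed pieces combine with the identity elsewhere to give an equivalence.

*Adding a handle* means removing the interiors of two disjoint balls, called the *feet*, and identifying their boundaries compatibly with orientation. The feet may lie in different components.

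**4. Three facts from PL topology** (see [14]).

**(P1)** In the interior of a connected $d$-manifold, two orientation-preserving embeddings of a finite disjoint union of $d$-balls differ by a homeomorphism with compact support in the interior. The complement of these balls is connected. In particular, the feet of handles can be moved freely within a component.

**(P2)** Let a ball contain finitely many disjoint balls in its interior. Any map from the smaller balls to a connected polyhedron extends over the large ball. The extension can be required to take finitely many prescribed values.

Indeed, use collars to contract the given maps to one common constant. In the remaining space, insert excursions to the prescribed values.

**(P3)** Let $I\subset[0,1]$ be full, and let $I$ be computably embedded as a closed subpolyhedron of a manifold. Then a regular neighborhood of the image is computably homeomorphic, preserving orientation, to

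$$([-1,0]\cup I\cup[1,2])\times B^{d-1}.$$

This is a full subset of a $d$-ball.

Indeed, a second derived neighborhood consists of balls strung along the curve, and consecutive balls meet in transverse discs. Parametrize these discs with the orientation determined by the direction of the curve, and then extend over each ball.

**Lemma 1.** *Every manifold $M$ has a computable sequence of sets $A_s\subset\operatorname{int}A_{s+1}$, each a finite union of disjoint $d$-balls, whose union is full.*

*Proof.* Let $\mathcal V$ be the vertex set. Send the barycenter of each simplex to its indicator vector in $[0,1]^{\mathcal V}$, and extend linearly on the barycentric subdivision. This identifies $M$ with the set of vectors $z$ whose support is a simplex and whose largest coordinate is $1$.

Consider the points with all coordinates in $C_s$. Divide them into pieces by specifying, for each $v$, the component $J_v$ of $C_s\cap[0,1]$ that contains $z_v$. Let $J^0$ and $J^1$ be the components containing $0$ and $1$, and put

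$$\sigma=\{v:J_v=J^1\},\qquad \tau=\{v:J_v\ne J^0\}.$$

For a nonempty piece, $\tau$ is a simplex and $\varnothing\ne\sigma\subset\tau$. The piece is the product of three balls:

- the box $\prod_{v\in\tau\setminus\sigma}J_v$;
- the set $\{z\in(J^1)^\sigma:\max_v z_v=1\}$;
- a cone over the link of $\tau$, formed by the remaining coordinates.

So the piece is a $d$-ball. Let $A_s$ consist of the pieces for which $\tau$ uses only the first $s$ vertices. When $s$ increases, each piece lies in the interior of a new piece with the same or a smaller $\tau$. Every computable point eventually belongs to $A_s$. ∎

### 3.2 An algorithm that removes a handle

**Lemma 2.** *A disc with one handle is relatively equivalent to a disc. A 3-ball with two handles is relatively equivalent to a 3-ball.*

**Motivation.** A torus with a hole is a disc with two interlaced bands. In the ordinary plane these bands must cross. We move their crossing to a noncomputable position, and then cancel the part of the plane that remains outside the bands.

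**1. The rectangles.** Let $a_s$ be the right end of the component of $C_s$ that contains $0$. These numbers increase strictly to a limit $\omega<1$. We have

$$[0,\omega)\subset U,\qquad \omega\notin U,\qquad a_t\notin C_s\ \text{ for }t>s.$$

Put $\Pi=[0,1]\times[-1,2]$ and

$$W=U^2\ \cup\ \{(x,y):x<\omega\}\ \cup\ (\mathbb R^2\setminus\Pi).$$

This is a full subset of the plane.

Choose rationals $b_s\in(-1,0)$ and $b_s'\in(1,2)$ outside $C_s$, and let

$$P_s=[a_{s+1},a_{s+2}]\times[b_s,b_s'].$$

The boundary of $P_s$ misses $C_s^2$. Thus $P_s\cap C_s^2$ consists of finitely many disjoint boxes $J\times J'$ in the interior of $P_s$.

**2. Two curves that exchange places without meeting.** We define an orientation-preserving embedding $F_s$ of these boxes into $\operatorname{int}P_s$. If $J'$ contains $i\in\{0,1\}$, put

$$F_s(x,y)=\bigl(x,\ 1-i+\eta(y-i)\bigr)$$

with a small $\eta>0$. Send the other boxes to small disjoint boxes away from these images and from the lines $y=0$ and $y=1$. By (P1), $F_s$ extends to a homeomorphism of $P_s$ that fixes the boundary.

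For $i=0,1$, define a curve on $I=U\cap[0,1]$ by

$$\gamma_i(t)=\begin{cases}(t,1-i),&0\le t\le a_1,\\ F_s^{-1}(t,1-i),&a_{s+1}\le t\le a_{s+2},\\ (t,i),&t>\omega.\end{cases}$$

These are embeddings with disjoint images, and the images are closed in $W$. For $a_{s+1}\le t\le a_{s+2}$, the choice of $F_s$ gives

$$\gamma_i(t)=(t,i)\ \text{ if }t\in C_s,\qquad \gamma_i(t)\notin C_s^2\ \text{ if }t\notin C_s.\tag{2}$$

The curves can be computed without comparing anything with $\omega$. To see this, apply (2) to $s,s+1,\dots$. If $t\in C_s\cap[a_{s+1},1]$, then $\gamma_i(t)=(t,i)$, on whichever side of $\omega$ the number $t$ lies. Moreover, these are the only points of the curves in $C_s^2$ to the right of $a_{s+1}$. To the left of $a_{s+1}$, only finitely many $F_t$ are involved.

Every compact subset of $W$ is covered, for some $s$, by $C_s^2$, the half-plane $x<a_s$, and the complement of $\Pi$. Hence the curves are computable PL maps, and their images are computable closed subpolyhedra of $W$.

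**3. A surface that cancels a handle.** The curve $\gamma_0$ has ends $(0,1)$ and $(1,0)$. The curve $\gamma_1$ has ends $(0,0)$ and $(1,1)$. These pairs alternate on $\partial\Pi$.

Join the four ends to a point $v$ outside $\Pi$ by arcs that run outside $\Pi$ and meet only at $v$. Let $N$ be a regular neighborhood in $W$ of the resulting graph. Take a square $Q$ that contains $N$ and $\Pi$ in its interior.

Parametrizing the bands as in (P3), we identify $N$ with a full subset of a disc with two interlaced, orientably attached bands. This surface $T$ is a torus with one hole. Thus $T$ is obtained by adding a handle to a disc $\Delta$ with $\partial\Delta=\partial T$.

Remove $\operatorname{int}N$ from $Q\cap W$. In its place, glue $\operatorname{int}\Delta\cup(\partial T\cap N)$ along $\partial N=\partial T\cap N$. Call the resulting surface $Z$. Its boundary is $\partial Q$.

If we add a handle inside $\Delta$, we obtain a surface that contains $Q\cap W$ as a full subset. So $Z$ with this handle is relatively equivalent to $Q$.

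A path from $\partial Q$ to $v$ outside $\Pi$ lies in $W$. Following it until it first meets $N$, we see that $\operatorname{int}\Delta$ and $\partial Q$ lie in the same component of $Z$. By (P1), the handle can therefore be placed next to $\partial Q$. We have proved the following statement.

> **(∗)** Take two disjoint squares in the interior of a disc. Add a handle in one, and replace the other by $Z$. The result is relatively equivalent to the disc.

**4. Infinite cancellation.** Let $D_s$ be a thin disc neighborhood of the arc $\partial P_s\cap\{y\ge0\}$. Choose it so thin that it misses $C_s^2$ and lies in $\Pi\cap\{a_s<x<\omega\}$, and so that $D_s\cap D_t=\varnothing$ whenever $|s-t|\ge2$. The family $(D_s)$ is then computable and locally finite in $W$.

Choose small squares

$$Q_0\subset\operatorname{int}D_0\setminus D_1,\qquad Q_s\subset\operatorname{int}D_{s-1}\cap\operatorname{int}D_s\quad(s\ge1).$$

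They are disjoint. The disc $D_s$ contains $Q_s$ and $Q_{s+1}$ and misses all the others.

Starting from $Q\cap W$, add a handle in each of $Q_0,Q_2,\dots$, and replace each of $Q_1,Q_3,\dots$ by $Z$. Call the result $S$.

Apply (∗) in the disjoint discs $D_0,D_2,\dots$. This shows that $S$ is relatively equivalent to $Q$. Now apply (∗) instead in $D_1,D_3,\dots$. This shows that $S$ is relatively equivalent to $Q$ with one handle, added in $Q_0$. The first assertion of the lemma follows.

**5. Dimension three.** We have

$$\partial(T\times B^2)=(T\times S^1)\cup(\partial T\times B^2).$$

On the first part, use the product of the relative equivalence $T\approx Q$ with the identity of $S^1$. On the second part, use the identity. This gives

$$\partial(T\times B^2)\approx\partial(Q\times B^2)=S^3.$$

Since $T\times B^2$ is a 4-ball with two orientable 1-handles, its boundary is $S^3$ with two handles. Remove a small ball inside $\partial T\times B^2$ from both sides. We obtain an equivalence between a 3-ball with two handles and a 3-ball that restricts to a homeomorphism of the boundaries. Composing with the cone on the inverse of this homeomorphism makes the equivalence relative. ∎

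### 3.3 An algorithm that joins components

Call a relation between components *enumerable* if the pairs of vertices lying in related components can be enumerated. Lying in the same component is an enumerable relation, although it need not be decidable.

**Lemma 3.** *Let $V$ be a full subset of a manifold $M$. Let $\sim$ be an enumerable equivalence relation on the components of $V$, such that related components lie in one component of $M$. Then we can compute a manifold $M^+$ and an equivalence $M^+\approx M$ with these properties:*

*(i) the components of $M^+$ are in an enumerable one-to-one correspondence with the classes of $\sim$;*

*(ii) the equivalence sends each component of $M^+$ into the component of $M$ that contains the corresponding class.*

**1. Exhaustion.** Apply Lemma 1 to $V$, and replace $V$ by the full subset $\bigcup_sA_s$. Call two components of the new set related if they lie in related components of the old one. The new set is dense in the old, so no class is lost. Now $(A_s)$ is a compact exhaustion of $V$.

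**2. Arcs.** List all pairs of vertices of $V$ that lie in related components, repeating each pair infinitely often. At step $s$, do nothing unless both vertices of the $s$-th pair lie in $A_s$.

If they do, take the balls of $A_{s+1}$ that contain them. Choose two distinct points, one in the interior of each of these balls, outside $A_s$ and outside the earlier arcs. They lie in the same component of $M$. By (P1), we can join them by a simple arc

$$\alpha_s\subset M\setminus A_s.$$

Use general position. For $d=3$, the new arc misses the earlier ones. For $d=2$, it meets them in finitely many transverse double points, away from all endpoints and earlier crossings.

Since $\alpha_t$ misses $A_s$ for $t\ge s$, the sets $\alpha_s\cap V$ form a computable locally finite family in $V$. Each is a closed copy of a full subset of $[0,1]$. All crossings are computable points, so they lie in $V$.

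**3. Removing the crossings.** If $d=2$, choose disjoint small discs in $V$ around the crossings, forming a locally finite family. Add a handle in each disc, and lead one of the two arcs over that handle. By Lemma 2, the resulting surface $V_1$ is equivalent to $V$. This operation and this equivalence preserve components. If $d=3$, put $V_1=V$.

In both cases, we now have a computable locally finite family of *disjoint* closed copies of full subsets of $[0,1]$ in $V_1$.

**4. Handles between the ends.** Take disjoint regular neighborhoods $N_s$ of these copies, again forming a locally finite family. Add $d-1$ handles in each $N_s$, with one foot of each handle near each end of $\alpha_s$. Call the resulting manifold $M^+$.

These handles join only related components, and every related pair is eventually joined. This proves (i).

The set $N_s$ may have infinitely many components. Nevertheless, by (P3) it is a full subset of a single $d$-ball. Restricting the equivalence of Lemma 2, we see that $N_s$ with its new handles is relatively equivalent to $N_s$. Combining these equivalences gives

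$$M^+\approx V_1\approx V\approx M.$$

All components of $V$ involved in $N_s$ meet the connected arc $\alpha_s$, so they lie in one component of $M$. This proves (ii). ∎

### 3.4 An algorithm that computes $\Phi$: proof of Theorem 1

It is enough to treat $n=3$. For larger $n$, apply the resulting bijection repeatedly to three of the coordinates.

**Motivation.** We partition the computable points of both spaces into small relatively open cells, and match the cells. An algorithm may discover late that two apparently different cells on one side are the same. Lemma 3 lets the other side reproduce all such identifications.

**1. The data at level $k$.** We construct a surface $M_k$, a 3-manifold $M_k'$, equivalences

$$u_k:M_k\approx\mathbb R^2,\qquad u_k':M_k'\approx\mathbb R^3,$$

and an enumerable bijection between the components of $M_k$ and those of $M_k'$. We call this bijection the *matching*.

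A *cell of level $k$* is the image of the set of computable points of a component. On each side, the cells are nonempty and relatively open, and they partition the computable points. We will ensure two properties:

- **(A)** Matched cells of level $k+1$ lie in matched cells of level $k$.
- **(B)** Cells of level $k+1$ have diameter at most $2^{-k}$, in the plane if $k$ is even and in space if $k$ is odd.

At level $0$, take $\mathbb R^2$ and $\mathbb R^3$ themselves. We describe the step for even $k$. For odd $k$, exchange the two sides.

**2. Making the cells small on one side.** Put

$$M_{k+1}=u_k^{-1}\bigl((2^{-k}U)^2\bigr),$$

and let $u_{k+1}$ be the restriction of $u_k$. The set $M_{k+1}$ is full in $M_k$. Each of its components is mapped into a product of two intervals of length less than $2^{-k}$. This gives (B).

**3. Transferring the partition.** Apply Lemma 1 to $M_k'$. By induction on $s$, we define a PL map $h:A_s\to M_k$ that sends each ball into the component matched with the component containing that ball.

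A ball of $A_{s+1}$ contains finitely many balls of $A_s$. All of them are mapped into the same component of $M_k$. By (P2), $h$ extends over the new ball with values in that component. Since the matching is enumerable, the extension can be found by search.

We also make $h$ take every vertex $w_1,w_2,\dots$ of $M_{k+1}$ as a value. For each $j$, find a stage, later than the one used for $w_{j-1}$, with a ball in the component matched with the component of $M_k$ containing $w_j$. When extending over that ball, prescribe the value $w_j$.

Thus $h$ is a computable PL map on a full subset of $M_k'$. It respects the matching, and its image meets every component of $M_{k+1}$.

**4. Making the transferred classes connected.** The set $V=h^{-1}(M_{k+1})$ is full in $M_k'$. Call two of its components related if $h$ sends them into the same component of $M_{k+1}$.

This relation is enumerable, and its classes correspond bijectively to the components of $M_{k+1}$. Related components lie in the same component of $M_k'$, because the old matching is a bijection.

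Lemma 3 now gives a manifold $M_{k+1}'$ with an equivalence to $M_k'$. Compose it with $u_k'$ to obtain $u_{k+1}'$. Part (i) of the lemma gives the new matching, and part (ii) gives (A). Every step is an algorithm in the data of level $k$.

**5. Passing to the limit.** Let $x\in\mathbb R_c^3$. Let $E_k'$ be its cell of level $k$, and let $E_k$ be the matched cell in the plane. By (A) and (B), both sequences are nested, and $E_{k+2}$ and $E_{k+2}'$ have diameter at most $2^{-k}$.

From approximations to $x$, we can find a vertex of the component of $M_k'$ that represents $E_k'$. Enumerating the matching, we find a vertex of the matched component of $M_k$. Its image under $u_k$ is a point $y_k\in E_k$. The limit $y=\lim y_k$ is computable from $x$.

We claim that $y\in E_k$ for every $k$. Being computable, $y$ lies in some cell of level $k$. That cell is relatively open, so it contains $y_l$ for all large $l$. But $y_l\in E_k$ for $l\ge k$, and distinct cells of level $k$ are disjoint. This proves the claim.

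Hence $\bigcap_kE_k=\{y\}$, and we put $\Phi(x)=y$. The same algorithm with the sides exchanged sends $y$ to the unique point of $\bigcap_kE_k'$, which is $x$. By symmetry, the two maps are mutually inverse.

Finally, $\chi=f\circ\Phi^{-1}$ is the required outer function. Q.E.D.

### 3.5 Algorithms that compute $\varphi_q$ and $\chi$: proof of Theorem 2

Put $D=n+3$.

**1. Moving computable points onto a graph.** For rational $\tau>0$, let $G_\tau$ be the union of the edges of the grid $\tau\mathbb Z^D$. We construct a computable map $r_\tau:\mathbb R_c^D\to G_\tau$ with

$$|r_\tau(z)-z|\le2\tau.$$

The set $(\tau C_s)^D$ is a finite union of disjoint boxes with sides shorter than $\tau$. For such a box $B$, let $G_B$ be the union of the edges of all grid cubes that meet $B$. This graph is connected and grows when $B$ grows.

By (P2), which holds in every dimension, we can define $r_\tau$ successively on the sets $(\tau C_s)^D$ so that $r_\tau(B)\subset G_B$. This gives the required bound.

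**2. Computing the inner functions.** Start with $\varphi^0=(0,0,0)$ and $\tau_0=1/8$. Suppose that $\varphi^k:X\to[-1,1]^3$ and $\tau_k$ have been constructed.

For all grid vertices $v\in[-2,2]^D$ and all $q=1,2,3$, choose pairwise distinct rationals $y_k(v,q)$ with

$$|y_k(v,q)-v_{n+q}|\le\tau_k.$$

Divide each grid edge $[v,v']$ in this cube into three consecutive thirds. Define $\theta_q$ on the edge to be $y_k(v,q)$ before the $q$-th third, $y_k(v',q)$ after it, and linear on it. At every point of the edge, at least two of the functions $\theta_q$ equal their value at an endpoint.

Put

$$\varphi_q^{k+1}(x)=\theta_q\bigl(r_{\tau_k}(x,\varphi^k(x))\bigr).$$

Then $|\varphi^{k+1}-\varphi^k|\le4\tau_k$. Choose a rational $\tau_{k+1}\in(0,\tau_k/2]$ so small that the intervals

$$I_k(v,q)=[\,y_k(v,q)-8\tau_{k+1},\ y_k(v,q)+8\tau_{k+1}\,]$$

are pairwise disjoint.

Since $\sum_k4\tau_k\le1$, all values stay in $[-1,1]^3$. The limit $\varphi=\lim\varphi^k$ is computable, and $|\varphi-\varphi^k|\le8\tau_k$.

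Write $z(x)=(x,\varphi(x))$. For every $x\in X$ and every $k$, there are at least two indices $q$ for which some grid vertex $v$ satisfies

$$\varphi_q(x)\in I_k(v,q),\qquad |z(x)-v|\le 11\tau_k.\tag{3}$$

**3. Computing the outer function.** Extend $f$ to a constructively continuous function $g_0$ on $[-2,2]^D$ by ignoring the last three coordinates and clipping the first $n$ to $[0,1]$. Compute a positive rational bound $L_0$ for $|g_0|$, and put $L_j=(3/4)^jL_0$.

Suppose that $g_j$ is constructively continuous and $|g_j|\le L_j$. Find $k$ such that $g_j$ changes by at most $L_j/8$ over distances up to $11\tau_k$. Let $\chi_j$ equal $g_j(v)/3$ on each $I_k(v,q)$. Extend it linearly between these intervals and by constants beyond them. Then $|\chi_j|\le L_j/3$.

By (3), two of the numbers $\chi_j(\varphi_q(x))$ are within $L_j/24$ of $g_j(z(x))/3$. The third is within $2L_j/3$ of it. Therefore

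$$\Bigl|g_j(z(x))-\sum_{q}\chi_j(\varphi_q(x))\Bigr|\le\frac{L_j}{12}+\frac{2L_j}{3}=L_{j+1}.$$

Let $g_{j+1}(x,y)$ be $g_j(x,y)-\sum_q\chi_j(y_q)$, truncated to $[-L_{j+1},L_{j+1}]$. It is constructively continuous, and the truncation changes nothing at the points $z(x)$.

The series $\chi=\sum_j\chi_j$ converges uniformly at a known rate, and $|\chi|\le4L_0/3$. So $\chi$ is constructively continuous and computable from $f$. Summing over $j$ gives $f(x)=\sum_q\chi(\varphi_q(x))$. Q.E.D.

### 3.6 Why the number of terms cannot be reduced: proof of Theorem 3

**Part (a).** By restricting to a face of the cube, we may assume that $n=2$. Suppose that every constructively continuous $f$ has a two-term representation.

**1.** Neither $\varphi_q$ is constant on the computable points of a disc. Otherwise, since both coordinates are representable, the other inner function would be injective there. This contradicts Comment 2 after Theorem 3.

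**2.** Put $q(l)=1$ for odd $l$ and $q(l)=2$ for even $l$. A *chain* is a sequence of disjoint rational segments $\sigma_1,\dots,\sigma_L$ with the following property. For each $l<L$, a certificate shows that all values of $\varphi_{q(l)}$ on $\sigma_l$ lie strictly between its values at the two ends of $\sigma_{l+1}$.

Every open disc contains chains of every length. To see this, build the segments backwards, keeping the two end values of $\varphi_{q(l)}$ on $\sigma_{l+1}$ distinct. Join the ends of $\sigma_{l+1}$ by a rational polygonal path in the disc that otherwise avoids the segments already chosen. At some computable point of this path, $\varphi_{q(l)}$ equals the mean of its end values. Choose $\sigma_l$ in a small certified neighborhood of that point. By Step 1, we can also make the end values of $\varphi_{q(l-1)}$ on $\sigma_l$ distinct.

Since certificates are enumerable, chains can be found by search.

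**3.** Take a computable sequence of disjoint rational discs $B_1,B_2,\dots$ converging to the center of the square. In $B_j$, find a chain of length $L=4^j$. Define $f$ to be $(-1)^l2^{-j}$ on its $l$-th segment. Extend $f$ piecewise linearly inside $B_j$, with compact support in its interior and with $|f|\le2^{-j}$. Put $f=0$ elsewhere. This function is constructively continuous.

By the intermediate value property, each chain contains computable points $x^l\in\sigma_l$ with $\varphi_{q(l)}(x^l)=\varphi_{q(l)}(x^{l+1})$. If $f=\chi_1\circ\varphi_1+\chi_2\circ\varphi_2$, cancellation gives

$$2^j=\sum_{l=1}^{L}(-1)^lf(x^l)=\chi_2(\varphi_2(x^L))-\chi_2(\varphi_2(x^1)).$$

The right side tends to $0$ as $j\to\infty$, by continuity at the center. This is a contradiction.

**Part (b).** We use two published results.

- *Rado's theorem* [13]. Suppose that, in a finite family of sets of vectors, every $k$ of the sets together span a space of dimension at least $k$. Then one can choose linearly independent vectors, one from each set.
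- *Sums of continua* [1]. Let $K_1,\dots,K_r\subset\mathbb R^r$ be compact connected sets containing $0$. If there are linearly independent vectors $e_i\in K_i$, then $K_1+\dots+K_r$ has nonempty interior.

Put $\psi_p=(\psi_{p1},\dots,\psi_{pm})$, and choose a rational interval $I_p$ on which $\psi_p$ is bounded. Let $K_p$ be the closure of $\psi_p(I_p\cap\mathbb R_c)$. This compact set is connected. Otherwise, some polynomial with rational coefficients would change sign on it without vanishing, and its composition with $\psi_p$ would violate the intermediate value property. After subtracting a computable constant from $\psi_p$, we may assume that $0\in K_p$.

Suppose that $n>m$. Take a minimal set $J$ of indices such that the span $H$ of $\bigcup_{p\in J}K_p$ has dimension less than $|J|$. Fix $p_0\in J$.

By minimality and Rado's theorem, the sets $K_p$ with $p\in J\setminus\{p_0\}$ contain independent representatives. These form a basis of $H$. Hence the sum of these sets contains a nonempty open subset $O$ of $H$.

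Choose distinct rationals $t,t'\in I_{p_0}$ so close that $O+\psi_{p_0}(t)$ and $O+\psi_{p_0}(t')$ overlap. Fix the coordinates outside $J$. Up to one common translation, the values of $\varphi$ at computable points with $x_{p_0}=t$ are dense in this overlap, and so are its values at computable points with $x_{p_0}=t'$.

Thus $x_{p_0}$ is not a continuous function of $\varphi(x)$, and so it is not a computable one. Q.E.D.

## References

[1] Banakh, T., Jabłońska, E., and Jabłoński, W. *The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$.* Topol. Methods Nonlinear Anal. **54** (2019), pp. 247–256.

[2] Brattka, V. *From Hilbert's 13th problem to the theory of neural networks: constructive aspects of Kolmogorov's superposition theorem.* In: "Kolmogorov's Heritage in Mathematics", Springer, 2007, pp. 253–280.

[3] Braun, J. and Griebel, M. *On a constructive proof of Kolmogorov's superposition theorem.* Constr. Approx. **30** (2009), pp. 653–675.

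[4] Bestvina, M. *Characterizing $k$-dimensional universal Menger compacta.* Mem. Amer. Math. Soc. **71** (380) (1988).

[5] Hecht-Nielsen, R. *Kolmogorov's mapping neural network existence theorem.* In: "IEEE International Conference on Neural Networks", San Diego, 1987, pp. 11–14.

[6] Kihara, T. *The Brouwer invariance theorems in reverse mathematics.* Forum Math. Sigma **8** (2020), e51.

[7] Kolmogorov, A. N. *On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition.* Dokl. Akad. Nauk SSSR **114** (1957), pp. 953–956.

[8] Manukyan, S. N. *On some topological properties of constructive simple arcs* (in Russian). In: "Studies in the Theory of Algorithms and Mathematical Logic", Vol. 2, Moscow, 1976.

[9] Mazur, B. *On embeddings of spheres.* Bull. Amer. Math. Soc. **65** (1959), pp. 59–65.

[10] Nakamura, M., Mines, R., and Kreinovich, V. *Guaranteed intervals for Kolmogorov's theorem (and their possible relation to neural networks).* Interval Computations, No. 3 (1993).

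[11] Orevkov, V. P. *A constructive mapping of the square onto itself displacing every constructive point.* Dokl. Akad. Nauk SSSR **152** (1963), pp. 55–58.

[12] Ostrand, P. A. *Dimension of metric spaces and Hilbert's problem 13.* Bull. Amer. Math. Soc. **71** (1965), pp. 619–622.

[13] Rado, R. *A theorem on independence relations.* Quart. J. Math. **13** (1942), pp. 83–89.

[14] Rourke, C. P. and Sanderson, B. J. *Introduction to piecewise-linear topology.* Springer, 1972.

[15] Sierpiński, W. *Sur une propriété topologique des ensembles dénombrables denses en soi.* Fund. Math. **1** (1920), pp. 11–16.

[16] Sternfeld, Y. *Dimension, superposition of functions and separation of points, in compact metric spaces.* Israel J. Math. **50** (1985), pp. 13–53.

[17] Zaslavskii, I. D. and Tseitin, G. S. *On singular coverings and related properties of constructive functions.* Trudy Mat. Inst. Steklov **67** (1962), pp. 458–502.
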